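\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hyp}{Assumption}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Vanishing market impact in a price formation MFG]{Vanishing market impact in a price formation MFG model: the emergence of a bid--ask spread}
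\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a market-clearing mean-field game with market impact $\ell(\eps\alpha)$ as $\eps\to0$. The function $\ell$ is even, convex, $C^1$, and of power growth, and the preference potential is superlinear and nonconvex. We show that a bid--ask spread of order $\eps$ appears while the mean holding of the $d$ assets lies inside a simplex of $d+1$ coexisting portfolios. Up to a constant, the first correction to the price then approaches the face of an explicit polytope selected by the direction of the supply. For one asset and nondegenerate wells, a double obstacle problem approximates this correction uniformly, away from the start and end of trading in that period. At a simple reversal of the supply, the price crosses the spread along a cubic in a time of order $\eps^{1/3}$. With zero terminal cost and further hypotheses, we expand the price of one asset over the whole horizon, extend the spread to random supply, and prove that a semi-Lagrangian scheme misses the spread if its time step is much larger than $\eps$.
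\end{abstract}

\maketitle

\section{Introduction}

This paper concerns first-order price formation mean-field games (MFGs) in which trading is almost free. MFGs \cite{LL,HMC} describe the equilibria of large populations of optimizing agents. In the price model of Gomes and Sa\'ude \cite{GS}, each agent pays a market impact cost for trading and a preference cost $V$ for holding assets. The price adjusts so that total demand equals a given supply. We show that, when $V$ is not convex, a small and smooth market impact can produce a bid--ask spread.

Our subject is the following problem for $d$ assets.

\begin{problem}\label{pro1}
Fix an initial distribution $\bar m$, a terminal cost $\bar u$, a supply $Q:[0,T]\to\R^d$, a potential $V$, and a convex function $\ell$. For $\eps>0$, let $H_\eps(x,p)=\sup_\alpha\{-p\cdot\alpha-\ell(\eps\alpha)\}-V(x)$, and let $(u,m,\varpi)$ solve
\begin{equation}\label{eq:MFG}
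\begin{cases}
-u_t+H_\eps(x,\varpi(t)+\nabla u)=0,\\
m_t-\operatorname{div}\big(D_pH_\eps(x,\varpi(t)+\nabla u)\,m\big)=0,\\
-\int_{\R^d}D_pH_\eps(x,\varpi(t)+\nabla u)\,dm=Q(t),
\end{cases}
\end{equation}
with $u(\cdot,T)=\bar u$ and $m(\cdot,0)=\bar m$. Determine the price $\varpi$ up to $o(\eps)$ as $\eps\to0$.
\end{problem}

We understand \eqref{eq:MFG} in the Lagrangian sense recalled in Section~\ref{sec:background}. The market impact $c|\alpha|^r/r$ corresponds to $\eps=c^{1/r}$. The exponents $r=2$ and $r=4/3$ are those of the two numerical tests of Ashrafyan and Gomes \cite{AG}, whose work is our starting point. They observe that the model depends on the convexity of the market impact, without which the Hamiltonian is singular. Problem~\ref{pro1} asks what the impact leaves behind in this singular limit.

For convex $V$ and fixed impact, the model was analyzed in \cite{GS,ABGG}, and with random supply in \cite{GGR}. Numerical methods based on monotonicity were developed in \cite{AG,GG}. Wang, Wu Fung, and Nurbekyan \cite{WFN} proved the existence of equilibrium prices for quadratic impact and nonconvex Lipschitz potentials, and they computed examples with double wells. To our knowledge, the limit of small impact has not been determined for nonconvex $V$.

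Such potentials describe agents who prefer certain holdings, such as an empty or a full store, to intermediate ones. They change the answer qualitatively. In the linear-quadratic test of \cite{AG}, the impact $c\alpha^2/2$ enters the price only through the term $-cQ(t)$. Now take the same impact with $V(x)=(x^2-1)^2/4$ and $\bar u=0$, and suppose that the mean holding stays in $(-1,1)$. Our results give
\begin{equation}\label{eq:example}
\varpi(t)=-\frac{\sqrt{2c}}{3}\,\sgn Q(t)+o(\sqrt c),
\end{equation}
locally uniformly on each open interval where $Q$ has a strict sign. The correction is much larger than $c$, and it ignores the size of the supply. Thus, the market quotes one price at which agents buy and another at which they sell. The model has no dealer, no proportional fee, and no private information of the kind that creates a spread in \cite{GM}.

Under the assumptions of Section~\ref{sec:assumptions}, we prove the following results for every family of equilibria.
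\begin{enumerate}
\item Suppose that, during some period, the mean holding lies inside a simplex whose $d+1$ vertices are the contact points of $V$ with a supporting hyperplane. Then, up to a constant, the first correction to the price approaches, locally in $L^1$, the face of an explicit polytope selected by $Q(t)$ (Theorem~\ref{thm:spread}). The supply need only be bounded and measurable.
\item For one asset and nondegenerate wells, this correction is uniformly close to the solution of a double obstacle problem in time, away from the start and end of trading in that period (Theorem~\ref{thm:uniform}). The price anticipates a simple reversal of the supply and crosses the spread along a cubic in a time of order $\eps^{1/3}$ (Corollary~\ref{cor:cubic}). The function $\ell$ affects this law only through the width of the spread.
\item For one asset, power-law impact, $\bar u=0$, and smooth data satisfying nondegeneracy conditions, we find the first correction over the whole horizon, including its constants (Theorem~\ref{thm:global}). It is a signed, weighted count of future reversals of the supply.
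\item The spread persists under a bounded random supply if $\bar u=0$, $V$ and $\ell$ grow at the same rate, and the mean holding stays in a compact subset of the open simplex (Theorem~\ref{thm:random}).
\end{enumerate}
We do not obtain rates for these limits or describe the initial layer. For $d\ge2$, we do not treat simplices of lower dimension.

Several ingredients have a long history. The convexifying effect of a large population goes back to Aumann \cite{Au} and Starr \cite{St}. The cost of moving between wells is the transition energy of Modica and Mortola; see \cite{Mo,Ba}, and \cite{FKP} for a sharp interface limit in a different game. Ensembles of bistable elements with a prescribed mean are known to produce rate-independent behavior \cite{MT,HNV}. Those elements follow dissipative dynamics, and the threshold acts on the force. Our agents look ahead, and the threshold acts on the price, which is the time integral of the force. Finally, prescribed switching costs are known to create bands of inaction \cite{Di}. Here, the switching cost comes out of the limit.

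An expansion of the total cost does not by itself control the price pointwise, since the price is a multiplier and the transition layers carry a vanishing share of the cost. Our main tool is that staying idle at a well is almost optimal (Lemma~\ref{lem:idle}). This fact restricts every individual trajectory: no agent changes wells unless the price is near the appropriate edge of the spread. A comparison argument then yields uniform convergence.

Existence is proved in Section~\ref{sec:existence}, and the basic estimates are in Section~\ref{sec:estimates}. Sections~\ref{sec:spread}--\ref{sec:random} contain the four results above. Section~\ref{sec:numerical} draws a consequence for the scheme of \cite{AG}.

\section{Background}\label{sec:background}

This section describes the equilibria and the objects that appear in the limit. The exponent $r>1$ and the growth conditions are fixed in Section~\ref{sec:assumptions}, and $r'=r/(r-1)$.

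Given a price $\varpi\in L^{r'}(0,T;\R^d)$, an agent with holdings $\xi\in W^{1,r}(0,T;\R^d)$ pays
\[
\cC(\xi)=\cC^0(\xi)+\int_0^T\varpi\cdot\dot\xi\,dt,\qquad
\cC^0(\xi)=\int_0^T\big(\ell(\eps\dot\xi)+V(\xi)\big)dt+\bar u(\xi(T)).
\]
The value function $u(x,t)$ is the infimum of the corresponding cost on $[t,T]$ over paths with $\xi(t)=x$. Market clearing prescribes the mean holding, which we call the \emph{stock}:
\[
z(t)=\int x\,d\bar m+\int_0^tQ\,ds.
\]

\begin{definition}
An equilibrium is a price $\varpi\in L^{r'}$ and a random path $X$ such that $X_0$ has law $\bar m$, $X$ almost surely minimizes $\cC$ among paths starting at $X_0$, and $\E X_t=z(t)$ for all $t$. From now on, $m_t$ denotes the law of $X_t$.
\end{definition}

Let $V^{**}$ be the convex envelope of $V$. Because $V$ is superlinear, every $y$ is a convex combination $\sum\theta_jx_j$, with $\theta_j>0$, such that $V^{**}(y)=\sum\theta_jV(x_j)$. Any supporting hyperplane of $V^{**}$ at $y$ touches $V$ at $x_1$, so its slope is $\nabla V(x_1)$. Hence, $V^{**}\in C^1$. We set
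\[
W(x;y)=V(x)-V^{**}(y)-\nabla V^{**}(y)\cdot(x-y)\ge0,\qquad W_t=W(\cdot\,;z(t)),
\]
and we define the frictionless price by
\[
\varpi_0(t)=-\int_t^T\nabla V^{**}(z(s))\,ds.
\]
We call $y$ \emph{simple} if the zeros of $W(\cdot\,;y)$ are affinely independent. In that case, exactly one probability measure $\mu(y)$ on these zeros has mean $y$.

\begin{definition}
A coexistence simplex is the convex hull $\Delta$ of affinely independent points $a_0,\dots,a_d$ such that $V$ minus some affine function is a nonnegative function $W$ that vanishes exactly at these points. We call the points $a_i$ wells. A coexistence window is an open interval $J\subset(0,T)$ on which $z$ lies in the interior of $\Delta$.
\end{definition}

For $y\in\Delta$, we have $W(\cdot\,;y)=W$, and $\mu(y)$ depends affinely on $y$. For $d=1$, the wells are the contact points of a double tangent of $V$. The cost of a transition is
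\[
D(x,x')=\inf\Big\{\int_0^L\big(\ell(\dot g)+W(g)\big)ds:\ L>0,\ g(0)=x,\ g(L)=x'\Big\}.
\]
This function is symmetric and satisfies the triangle inequality. Segments of unit speed show that $D(x,x')\le C|x-x'|$ on bounded sets. Away from the wells, $\ell(\dot g)+W(g)$ dominates a multiple of $|\dot g|$, so $D(x,x')>0$ for $x\ne x'$. Put $D_{ij}=D(a_i,a_j)$. The \emph{bid--ask polytope} and its support function are
\[
\cB=\{\pi\in\R^d:\ |\pi\cdot(a_j-a_i)|\le D_{ij}\ \text{for all }i,j\},\qquad
N(v)=\max_{\pi\in\cB}\pi\cdot v.
\]
Thus, $N$ is a norm, and
\[
-\partial N(v)=\{\pi\in\cB:\ N(v)+\pi\cdot v=0\}.
\]
Every function on the wells extends to an affine function. Therefore, by the Kantorovich--Rubinstein duality \cite{Vi}, $N(y'-y)$ is the optimal transport cost between $\mu(y)$ and $\mu(y')$ for the metric $D_{ij}$.

For $d=1$, we take $a_0<a_1$. Then $\cB=[-\sigma,\sigma]$ and $N(v)=\sigma|v|$, where $\sigma=D_{01}/(a_1-a_0)$. If $\ell(v)=|v|^r/r$, Young's inequality and its equality case give
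\[
\sigma=\frac1{a_1-a_0}\int_{a_0}^{a_1}\big(r'W(x)\big)^{1/r'}dx.
\]
This yields the constant in \eqref{eq:example}.

\section{Main assumptions}\label{sec:assumptions}

The following three assumptions are in force in all that follows.

\begin{hyp}\label{hyp:ell}
The function $\ell\in C^1(\R^d)$ is convex and even, $\ell(0)=0$, and $\ell(v)>0$ for $v\ne0$. For some $r>1$ and $C>0$,
\[
C^{-1}|v|^r-C\le\ell(v)\le C(1+|v|^r).
\]
\end{hyp}

In particular, $\nabla\ell(0)=0$, so there is no proportional trading cost. We do not require uniform convexity.

\begin{hyp}\label{hyp:V}
The potential $V$ belongs to $C^1(\R^d)$. For some $q\ge r$ and $C>0$,
\[
C^{-1}|x|^q-C\le V(x),\qquad |V(x)|+|\nabla V(x)|\le C(1+|x|^q).
\]
\end{hyp}

This replaces the convexity and the global Lipschitz condition assumed in \cite{AG}.

\begin{hyp}\label{hyp:data}
The terminal cost $\bar u$ is continuous and bounded below, $\bar m$ is a compactly supported probability measure, and $Q\in L^\infty(0,T;\R^d)$.
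\end{hyp}

The agents need not start near the wells. The data are independent of $\eps\in(0,1]$, and so are the constants $C$. All limits are taken as $\eps\to0$. We write $\cW_p$ for the Wasserstein distance of order $p$.

\section{Existence of solutions}\label{sec:existence}

Here, we obtain the price as a Lagrange multiplier and record two global bounds.

\begin{lemma}\label{lem:exist}
An equilibrium exists for each $\eps$. Every equilibrium satisfies
\begin{equation}\label{eq:global}
\E\int_0^T|X|^qdt\le C,\qquad
\int_0^T\big(\ell(\eps\dot X)+|X|^q\big)dt\le C\eps^{-r'}\quad\text{almost surely}.
\end{equation}
\end{lemma}

\begin{proof}
For $Q'\in L^r$, let $\mathcal E(Q')$ be the infimum of $\E\cC^0(Y)$ over random paths with initial law $\bar m$ and $\E\dot Y=Q'$. Mixing laws shows that $\mathcal E$ is convex. It is bounded below. The translations $Y_t=Y_0+\int_0^tQ'$ show that it is bounded above on bounded sets, uniformly in $\eps$. Hence, $\mathcal E$ has a subgradient $-\varpi\in L^{r'}$ at $Q$.

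On continuous paths starting in $\supp\bar m$, the functional $\cC^0$ is lower semicontinuous and has compact sublevel sets. A minimizing sequence for $\mathcal E(Q)$ is therefore tight. Along it, $\E\|Y\|_\infty^r$ is bounded, so the constraint $\E Y_t=z(t)$ passes to the limit. Let $X$ be the resulting minimizer. The subgradient inequality says that $\E\cC(X)\le\E\cC(Y)$ for every $Y$ with initial law $\bar m$ and $\E\cC^0(Y)<\infty$. The cost is continuous in $(\xi(0),\dot\xi)\in\R^d\times L^r$. Thus, from a countable dense set of controls, we can select almost optimal paths measurably in the starting point. It follows that $\E\cC(X)=\E u(X_0,0)$, so $X$ is almost surely optimal.

Now take any equilibrium and compare it with the translation at rate $Q+v$, where $\|v\|_{L^r}\le1$. We get $\E\cC^0(X)\le C+\int\varpi\cdot v$. This gives the first bound and $\|\varpi\|_{L^{r'}}\le C$. Comparison with a constant path gives $\cC^0(X)\le C+C\|\dot X\|_{L^r}$ almost surely. Young's inequality yields the second bound.
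\end{proof}

In the sequel, $(\varpi,X)$ is an arbitrary equilibrium for each $\eps$, and we usually omit the dependence on $\eps$. For fixed $\eps$, the paths $X$ lie in a bounded subset of $W^{1,r}$ and $u$ is locally bounded, so the expectations below are finite.

\section{Some estimates for the trading cost}\label{sec:estimates}

In this section, we show that the market absorbs the supply at the cost rate $\eps N(Q)$. For constants $b_\eps\in\R^d$ and $e_\eps\in\R$ to be chosen, write
\begin{gather}
\varpi=\varpi_0+b_\eps+\eps\pi,\label{eq:pi}\\
\eps w(x,t)=u(x,t)+(\varpi_0(t)+b_\eps)\cdot x-\int_t^T\big(V^{**}(z)-\nabla V^{**}(z)\cdot z\big)ds-e_\eps.\notag
\end{gather}
The \emph{action} and the \emph{regret} of a path on $[s,t]$ are
\begin{align*}
A(\xi;s,t)&=\frac1\eps\int_s^t\big(\ell(\eps\dot\xi)+W_\tau(\xi)\big)d\tau,\\
R(\xi;s,t)&=A(\xi;s,t)+\int_s^t\pi\cdot\dot\xi\,d\tau+w(\xi(t),t)-w(\xi(s),s).
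\end{align*}
Both are additive over adjacent intervals. An integration by parts shows that $\eps R$ is the gap in the dynamic programming inequality for $u$. Hence,
\begin{equation}\label{eq:regret}
R(\xi;s,t)\ge0\ \text{ for every path }\xi,\qquad R(X;s,t)=0\ \text{ almost surely}.
\end{equation}
Let $Y$ be a random path on $[s,t]$ with mean $z$ and end laws $m_s$ and $m_t$. In expectation, the terms of $R$ that contain $\pi$ and $w$ are the same for $Y$ and $X$. Therefore,
\begin{equation}\label{eq:exchange}
0\le\E R(Y;s,t)=\E A(Y;s,t)-\E A(X;s,t).
\end{equation}
If $\bar u=0$ and $t=T$, no condition on the law of $Y_T$ is needed beyond its mean, because $w(\cdot,T)$ is affine. We build competitors $Y$ by concatenating random paths with matching end laws.

\begin{lemma}\label{lem:simple}
Let $\cK$ be a compact set of simple points. Then $\mu$ is continuous on $\cK$ for $\cW_q$. For every $\eta>0$, there is $C_\eta$ such that every probability measure $\nu$ with mean $y\in\cK$ satisfies
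\[
\cW_q(\nu,\mu(y))^q\le\eta+C_\eta\int W(x;y)\,d\nu(x).
\]
\end{lemma}

\begin{proof}
Suppose that $\nu_n$ has mean $y_n\in\cK$, $y_n\to y$, and $\int W(\cdot\,;y_n)d\nu_n\to0$. Since $|x|^q\le CW(x;y_n)$ for large $|x|$, the $q$-th moments are uniformly integrable. Each limit point of $\nu_n$ has mean $y$ and is carried by the zeros of $W(\cdot\,;y)$. Thus, $\cW_q(\nu_n,\mu(y))\to0$. The choice $\nu_n=\mu(y_n)$ proves continuity. It also follows that the left-hand side is at most $\eta$ when the integral is below some threshold. Above that threshold, use $\cW_q(\nu,\mu(y))^q\le C+C\int W(\cdot\,;y)d\nu$.
\end{proof}

The first construction connects the equilibrium to the wells.

\begin{lemma}[Bridge]\label{lem:bridge}
Let $\cK$ be as above and $\eta>0$. For small $\eps$, if $z([t,t+\eps])\subset\cK$, there is a random path $Y$ on $[t,t+\eps]$ with mean $z$, end laws $m_t$ and $\mu(z(t+\eps))$, and
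\[
\E A(Y;t,t+\eps)\le\eta+C_\eta\E W_t(X_t).
\]
The analogous statement holds on $[t-\eps,t]$, from $\mu(z(t-\eps))$ to $m_t$.
\end{lemma}

\begin{proof}
Couple the two laws optimally for $\cW_q$, and join each pair $(x,x')$ at constant speed. Add to all paths the function $\beta$ that restores the mean $z$. It vanishes at both ends, and $|\beta|+\eps|\dot\beta|\le C\eps$. Because $W_{t+\eps}(x')=0$, the action of the resulting path is at most
\begin{equation}\label{eq:segment}
\eta/2+C_\eta|x-x'|^q
\end{equation}
for small $\eps$. This follows from continuity when $|x-x'|$ is small, and from the growth conditions otherwise. Now apply Lemma~\ref{lem:simple}.
\end{proof}

The second construction absorbs a supply by moving a few agents at a time.

\begin{lemma}[Relay]\label{lem:relay}
Let $\Delta$ be a coexistence simplex, and fix $M,\tau_0>0$. Suppose that $t-s\ge\tau_0$, $z([s,t])\subset\Delta$, and $\zeta:[s,t]\to\Delta$ is $M$-Lipschitz. There is a random path $Y$ with mean $\zeta$, end laws $\mu(\zeta(s))$ and $\mu(\zeta(t))$, and
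\[
\E A(Y;s,t)\le\int_s^tN(\dot\zeta)\,d\tau+o(1).
\]
The error is uniform in $s$, $t$, and $\zeta$.
\end{lemma}

\begin{proof}
Fix $\eta>0$. Choose Lipschitz paths $g_{ij}$ from $a_i$ to $a_j$, on a common interval $[0,L]$, with cost at most $D_{ij}+\eta$. Divide $[s,t]$ into blocks $[t_k,t_{k+1}]$ with lengths between $L\eps$ and $2L\eps$. Take a Markov chain on the wells whose $k$-th step is an optimal transport plan from $\mu(\zeta(t_k))$ to $\mu(\zeta(t_{k+1}))$. When the chain moves from $a_i$ to $a_j\ne a_i$, let $Y^0$ follow $g_{ij}((\cdot-t_k)/\eps)$ and then rest. Otherwise, let $Y^0$ rest throughout the block.

The probability of a move in block $k$ is at most $CN(\zeta(t_{k+1})-\zeta(t_k))\le C(t_{k+1}-t_k)$. Hence, the expected number of moves is bounded independently of $\eta$, and
\[
\E A(Y^0;s,t)\le\sum_kN(\zeta(t_{k+1})-\zeta(t_k))+C\eta\le\int_s^tN(\dot\zeta)\,d\tau+C\eta.
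\]
A moving agent has speed at most $C_\eta/\eps$. Thus, $\beta=\zeta-\E Y^0$ satisfies $|\dot\beta|\le C_\eta$. Since $\beta(t_k)=0$, we also have $|\beta|\le C_\eta\eps$. Set $Y=Y^0+\beta$. The shift changes the action of each move by at most $C_\eta\eps$. A resting agent accumulates action at the rate
\[
\eps^{-1}\big(\ell(\eps\dot\beta)+W(a_i+\beta)\big)=o(1),
\]
because $\nabla\ell(0)=\nabla W(a_i)=0$. Since $\eta$ is arbitrary, the result follows.
\end{proof}

\begin{lemma}\label{lem:lower}
If $z([s,t])\subset\Delta$, then $A(X;s,t)\ge D(X_s,X_t)$, and
\[
\E D(X_s,X_t)\ge N(z(t)-z(s))-C\cW_1(m_s,\mu(z(s)))-C\cW_1(m_t,\mu(z(t))).
\]
\end{lemma}

\begin{proof}
The first claim follows by rescaling time. The metric $D'=\min\{D,\max_{i,j}D_{ij}\}$ satisfies $D'(x,a_i)\le C|x-a_i|$ for all $x$. Couple $X_s$ and $X_t$ optimally with random wells $a$ and $a'$ having laws $\mu(z(s))$ and $\mu(z(t))$. For $\pi'\in\cB$,
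\[
\pi'\cdot(a'-a)\le D'(a,a')\le D(X_s,X_t)+C|X_s-a|+C|X_t-a'|.
\]
Take expectations and maximize over $\pi'$.
\end{proof}

\begin{proposition}\label{prop:action}
Let $J$ be a coexistence window. Uniformly for $s\le t$ in compact subsets of $J$,
\[
\E A(X;s,t)\to\int_s^tN(Q)\,d\tau,\qquad \cW_1(m_t,\mu(z(t)))\to0.
\]
\end{proposition}

\begin{proof}
Fix $s<t$ in $J$. By \eqref{eq:global}, there are times $s'<s$ and $t'>t$, in a fixed compact subset of $J$, at which $\E W(X)\le C$. On $[s',t']$, concatenate a bridge, the relay for $\zeta=z$, and another bridge. By \eqref{eq:exchange}, $\E A(X;s,t)\le C$. Thus, the integral of $\E W(X)$ over each compact subinterval of $J$ is $O(\eps)$. Every interval of length $\sqrt\eps$ within it contains a time at which $\E W(X)\le C\sqrt\eps$. We call such times \emph{quiet}.

Choose quiet times
\begin{equation}\label{eq:quiet}
s_\eps\in[s-2\sqrt\eps,s-\sqrt\eps],\qquad t_\eps\in[t+\sqrt\eps,t+2\sqrt\eps].
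\end{equation}
Repeat the construction on $[s_\eps,t_\eps]$. The bridges now have action $o(1)$, so $\limsup\E A(X;s,t)\le\int_s^tN(Q)$.

Conversely, Lemmas~\ref{lem:simple} and~\ref{lem:lower}, applied at quiet times just inside $[s,t]$, give $\liminf\E A(X;s,t)\ge N(z(t)-z(s))$. Summing over finer and finer partitions gives the lower bound $\int_s^tN(Q)$. The convergence is locally uniform because the action is monotone in each endpoint and the limit is continuous.

In particular, $\E A(X;t,t+\eps)\to0$ locally uniformly. Hence, $\E W(X_{t'})=o(1)$ for some $t'\in[t,t+\eps]$. The inequality $|v|\le\eta+C_\eta\ell(v)$ gives $\E|X_{t'}-X_t|=o(1)$. Lemma~\ref{lem:simple} now proves the second claim.
\end{proof}

\section{The bid--ask spread}\label{sec:spread}

We now pass from the cost to the price.

\begin{theorem}\label{thm:spread}
Suppose Assumptions \ref{hyp:ell}--\ref{hyp:data} hold, and let $J$ be a coexistence window for $\Delta$. There are constants $b_\eps$ such that $\pi=(\varpi-\varpi_0-b_\eps)/\eps$ satisfies
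\[
\int_s^t\dist\big(\pi(\tau),-\partial N(Q(\tau))\big)\,d\tau\to0\qquad\text{for every }[s,t]\subset J.
\]
If $\bar u=0$, $\sup J=T$, and $z(T)$ is in the interior of $\Delta$, we can take $b_\eps=0$.
\end{theorem}

Fix $t_*\in J$. Since the wells are affinely independent, we can choose $b_\eps$ and $e_\eps$ so that $w(a_i,t_*)=0$ for all $i$. In the last case of the theorem, we instead take $b_\eps=0$ and $e_\eps=0$, so that $w(\cdot,T)=0$. We keep this choice in Section~\ref{sec:uniform}.

The regret of resting at $a_i$ during $[s,t]$ is $w(a_i,t)-w(a_i,s)$. Thus, $w(a_i,\cdot)$ is nondecreasing. The next lemma says that this regret vanishes in the limit. The reason is that $N$ is homogeneous of degree one, so a smaller population can absorb the same supply at the same cost.

\begin{lemma}\label{lem:idle}
For each $i$, $w(a_i,\cdot)\to0$ locally uniformly in $J$. Moreover, for $s<t$ in $J$ and quiet times as in \eqref{eq:quiet},
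\begin{equation}\label{eq:noprofit}
\int_{s_\eps+\eps}^{t_\eps-\eps}\big(N(Q)+\pi\cdot Q\big)d\tau\to0.
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar a$ be the barycenter of $\Delta$. Fix $\gamma\in(0,1)$ so small that $\zeta=(z-\gamma\bar a)/(1-\gamma)$ stays in $\Delta$ near $[s,t]$. Define $Y$ on $[s_\eps+\eps,t_\eps-\eps]$ as follows. With probability $\gamma$, it rests at a uniformly chosen well. With probability $1-\gamma$, it follows the relay for $\zeta$. Then $Y$ has mean $z$, and its end laws are the corresponding measures $\mu(z)$, since $\mu$ is affine. Its expected action is at most
\[
(1-\gamma)\int_s^tN\Big(\frac Q{1-\gamma}\Big)d\tau+o(1)=\int_s^tN(Q)\,d\tau+o(1).
\]
Extend $Y$ to $[s_\eps,t_\eps]$ by two bridges. By \eqref{eq:exchange} and Proposition~\ref{prop:action}, its expected regret tends to zero, and its expected action tends to $\int_s^tN(Q)$. Both statements remain true on $[s_\eps+\eps,t_\eps-\eps]$, because regret is nonnegative and the bridges have action $o(1)$. Keeping only the resting agents, we get
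\[
0\le\frac\gamma{d+1}\sum_i\big(w(a_i,t)-w(a_i,s)\big)\le o(1).
\]
Taking $[s,t]\ni t_*$ proves the first claim. Under the normalization $w(\cdot,T)=0$, we run the same mixture up to $T$ and omit the second bridge. Since $\liminf\E A(X;s,T)\ge\int_s^TN(Q)$, the preceding inequality then holds with $t=T$.

Finally, the terms containing $w$ in $\E R(Y;s_\eps+\eps,t_\eps-\eps)$ tend to zero by the first claim. The remaining terms give \eqref{eq:noprofit}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spread}]
Where $\pi(\tau)\notin\cB$, let $n(\tau)$ be the unit vector pointing from the projection of $\pi(\tau)$ onto $\cB$ towards $\pi(\tau)$. Elsewhere, let $n(\tau)=0$. Then $\pi\cdot n-N(n)=\dist(\pi,\cB)$. For a small fixed $\gamma>0$, the path $\zeta(\tau)=\bar a-\gamma\int_s^\tau n$ stays in $\Delta$. It depends on $\eps$, but Lemma~\ref{lem:relay} is uniform in $\zeta$. Its relay has nonnegative regret, so Lemma~\ref{lem:idle} gives
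\[
0\le\gamma\int_s^t\big(N(n)-\pi\cdot n\big)d\tau+o(1).
\]
Thus, $\dist(\pi,\cB)\to0$ in $L^1_{\rm loc}(J)$. Since $N(Q)+\pi\cdot Q\ge-|Q|\dist(\pi,\cB)$, it follows from \eqref{eq:noprofit} that
\begin{equation}\label{eq:L1}
N(Q)+\pi\cdot Q\to0\quad\text{in }L^1_{\rm loc}(J).
\end{equation}
Every sequence $\eps\to0$ has a subsequence along which both limits hold almost everywhere. Along it, $\dist(\pi,-\partial N(Q))\to0$ almost everywhere. This distance is at most $\dist(\pi,\cB)+\operatorname{diam}\cB$, so it also tends to zero in $L^1(s,t)$.
\end{proof}

\section{Uniform convergence}\label{sec:uniform}

Theorem~\ref{thm:spread} does not say how the price crosses the spread, or where it lies when $Q=0$. In this section, we answer both questions for $d=1$. We fix a coexistence window $J=(t_-,t_+)$ for $[a_0,a_1]$ and add the following assumption.

\begin{hyp}\label{hyp:wells}
The potential $V$ is $C^3$ near $a_0$ and $a_1$, and $k_i=V''(a_i)>0$.
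\end{hyp}

Let $K$ be the affine function with $K(a_i)=1/k_i$. Let $\hat\pi$ be the unique minimizer of
\begin{equation}\label{eq:obstacle}
\int_J\Big(\frac\eps2K(z)\dot\varphi^2+Q\varphi\Big)dt\qquad\text{over }\varphi\in H_0^1(J)\text{ with }|\varphi|\le\sigma.
\end{equation}
If $k_0=k_1$, this is the dual of a total variation regularization of $z$, known as the taut string problem \cite{DK}.

\begin{theorem}\label{thm:uniform}
Suppose $d=1$ and Assumptions \ref{hyp:ell}--\ref{hyp:wells} hold. Let $[s,t]\subset J$ satisfy $\int_{t_-}^s|Q|>0$ and $\int_t^{t_+}|Q|>0$. With the constants $b_\eps$ of Theorem~\ref{thm:spread},
\[
\|\varpi-\varpi_0-b_\eps-\eps\hat\pi\|_{L^\infty(s,t)}=o(\eps).
\]
\end{theorem}

\subsection{Individual trajectories}

In the next three lemmas, $\eps$ is small. Constants and errors are uniform for times in compact subsets of $J$, and over almost all paths. We denote the average of $\pi$ on $[t-\eps,t+\eps]$ by $\langle\pi\rangle_t$.

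\begin{lemma}\label{lem:fast}
For each $L\ge1$,
\[
\frac1\eps\int_{t-L\eps}^{t+L\eps}|\pi-\langle\pi\rangle_t|^{r'}d\tau=o(1),\qquad|\langle\pi\rangle_t|\le\sigma+o(1).
\]
Moreover, $|w(x,t)|\le C(|x-a_i|+|x-a_i|^q)+o(1)$ for $i=0,1$, uniformly in $x$.
\end{lemma}

\begin{proof}
Let $g\in W_0^{1,r}(-L,L)$ with $\|\dot g\|_{L^r}\le1$, and consider the round trip $a_0+\delta g((\cdot-t)/\eps)$. We have $W'(a_0)=0$ and $\ell(v)\le\eta|v|+C_\eta|v|^r$ for every $\eta>0$. Thus, its action is at most $\delta\omega(\delta)$, where $\omega(\delta)\to0$ as $\delta\to0$, independently of $g$ and $\eps$. By \eqref{eq:regret} and Lemma~\ref{lem:idle},
\[
-\int_{-L}^L\pi(t+\eps\tau)\dot g(\tau)\,d\tau\le\omega(\delta)+\frac{o(1)}\delta.
\]
Take the supremum over $g$, let $\eps\to0$, and then let $\delta\to0$. By duality, the distance in $L^{r'}(-L,L)$ from $\pi(t+\eps\,\cdot)$ to the constants tends to zero. This proves the first claim.

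Next, apply \eqref{eq:regret} to rescaled Lipschitz transitions between the wells with cost at most $D_{01}+\eta$. We obtain
\[
0\le D_{01}+\eta\pm(a_1-a_0)\langle\pi\rangle_t+o(1),
\]
which is the second claim. For the last one, apply \eqref{eq:regret} to the segments from $(x,t)$ to $(a_i,t+\eps)$ and from $(a_i,t-\eps)$ to $(x,t)$.
\end{proof}

The Euler--Lagrange equation shows that the momentum $p$, defined below, has a $C^1$ representative:
\begin{equation}\label{eq:EL}
p=\ell'(\eps\dot X)+\pi,\qquad\eps\dot p_t=W_t'(X_t).
\end{equation}
We set $\bar p=\E p$.

\begin{lemma}\label{lem:pointwise}
Almost surely, $A(X;t-\eps,t+\eps)+|X_t|+|p_t|\le C$. Furthermore,
\[
\E|p_t-\langle\pi\rangle_t|=o(1),\qquad\pi(t)-\bar p(t)=o(1)\ \text{ for almost every }t.
\]
\end{lemma}

\begin{proof}
We have $|\pi v|\le\frac12\ell(v)+C+C|\pi|^{r'}$ and $|w|\le C(1+W)$. Hence, $R(X;s',t')=0$ and Lemma~\ref{lem:fast} give
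\[
A(X;s',t')\le C\Big(\frac{t'-s'}\eps+W(X_{s'})+W(X_{t'})\Big)\qquad\text{if }t'-s'\ge2\eps.
\]
Let $A_n=A(X;t-n\eps,t+n\eps)$ for $n\ge1$. Take $s'=t-\tau\eps$ and $t'=t+\tau\eps$, and average over $\tau\in(n,n+1)$. This yields $A_n\le C(n+1+A_{n+1}-A_n)$, that is,
\[
A_n\le\frac C{C+1}\,(A_{n+1}+n+1).
\]
We iterate up to an index of order $1/\eps$. There, $A_n\le C\eps^{-1-r'}$ by \eqref{eq:global}, and we conclude that $A_1\le C$. Consequently, on $[t-\eps,t+\eps]$, the path has bounded length and is bounded at some time. So it is bounded throughout. By \eqref{eq:EL} and $|\ell'(v)|\le C(1+|v|^{r-1})$, both the oscillation and the average of $p$ on that interval are bounded. Thus, $|p_t|\le C$.

For each $\eta>0$, we have $|W'|\le\eta+C_\eta W$ and $|\ell'|\le\eta+C_\eta\ell$. Therefore,
\[
\E|p_t-\langle\pi\rangle_t|\le\frac1\eps\int_{t-\eps}^{t+\eps}\E\big(|W'(X)|+|\ell'(\eps\dot X)|\big)d\tau\le4\eta+C_\eta\E A_1.
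\]
By Proposition~\ref{prop:action}, $\E A_1=o(1)$. This proves the second claim and shows that $\E|p_t-\bar p(t)|=o(1)$.

The last claim uses market clearing. For almost every $t$, the variable $v=\eps\dot X_t$ satisfies $\ell'(v)=p_t-\pi(t)$ and $\E v=\eps Q(t)$. Suppose that $\pi(t)\le\bar p(t)-\gamma$ for a fixed $\gamma>0$. Then $\ell'(v)\ge\gamma+p_t-\bar p(t)$. Hence, $v\ge-C$ almost surely, and $v\ge c_\gamma>0$ with probability $1-o(1)$. For small $\eps$, this contradicts $\E v=O(\eps)$. The opposite inequality is excluded in the same way.
\end{proof}

Now we show that a change of wells can only occur near an edge of the spread.

\begin{lemma}\label{lem:switch}
For each $\gamma>0$, there are $\delta\in(0,(a_1-a_0)/4)$ and $L$ such that the following holds almost surely. The path $X$ does not stay in $[a_0+\delta,a_1-\delta]$ for a time $L\eps$. If it completes an upward crossing of that interval at time $t$, then $\bar p(t)\le-\sigma+\gamma$. If it completes a downward crossing, then $\bar p(t)\ge\sigma-\gamma$.
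\end{lemma}

\begin{proof}
Fix $L\ge1$, and let $0\le t-s\le L\eps$. By the preceding lemmas, $\pi=\bar p(t)+o(1)$ on $[s,t]$ and $\int_s^t|\dot X|\le CL$. Since $X$ has zero regret,
\begin{equation}\label{eq:cross}
A(X;s,t)+\bar p(t)(X_t-X_s)=w(X_s,s)-w(X_t,t)+o(1).
\end{equation}
Thus, $A(X;s,t)\le C_0+o(1)$, with $C_0$ independent of $L$. Given $\delta$, the first claim holds once $L\min_{[a_0+\delta,a_1-\delta]}W>C_0$.

We can therefore apply \eqref{eq:cross} to an upward crossing, with $X_s=a_0+\delta$, $X_t=a_1-\delta$, and $X$ between these values on $[s,t]$. Its action is at least $D_{01}-C\delta$. By Lemma~\ref{lem:fast}, the right-hand side is at most $C\delta+o(1)$. Hence, $\bar p(t)\le-\sigma+C\delta+o(1)$, with $C$ independent of $\delta$. We choose $C\delta<\gamma$. Downward crossings are symmetric.
\end{proof}

\subsection{Comparison}

The next proposition applies to the solution of \eqref{eq:obstacle} and also to explicit local solutions.

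\begin{proposition}\label{prop:comparison}
Let $I_0=[s_0,t_0]\subset J$. Let $\varphi=\varphi_\eps\in H^1(I_0)$ satisfy $|\varphi|\le\sigma$ and the following conditions.
\begin{enumerate}
\item[i.] The function $\hat\theta=z-\eps K(z)\dot\varphi$ is nondecreasing on intervals where $\varphi<\sigma$, and nonincreasing on intervals where $\varphi>-\sigma$.
\item[ii.] $\eps\int_{I_0}\dot\varphi^2\le C$ and $\int_{I_0}(\sigma|Q|+\varphi Q)\to0$.
\end{enumerate}
If $[s,t]\subset I_0$, $\int_{s_0}^s|Q|>0$, and $\int_t^{t_0}|Q|>0$, then $\|\pi-\varphi\|_{L^\infty(s,t)}\to0$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:pointwise}, it suffices to estimate $y=\bar p-\varphi$. Suppose that $\max_{[s,t]}y\ge3\gamma>0$ along a sequence $\eps\to0$. Let $I$ be the component of $\{y>2\gamma\}$ in $I_0$ that contains a point of $[s,t]$ where this maximum is attained.

\emph{Step 1: little trading occurs in $I$.} By \eqref{eq:L1} and condition ii, $\int_{I_0}|yQ|\to0$. Thus, $\int_I|Q|\to0$. For small $\eps$, the closure of $I$ contains neither $s_0$ nor $t_0$. Hence, $I=(s',t')$ with $y(s')=y(t')=2\gamma$. Take $\delta$ and $L$ from Lemma~\ref{lem:switch}. By Proposition~\ref{prop:action},
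\begin{equation}\label{eq:small}
\E A(X;s'-L\eps,t')\to0.
\end{equation}

\emph{Step 2: agents move in one direction.} Let $\chi_\tau=0$ if, up to time $\tau$, the path visited $(-\infty,a_0+\delta]$ more recently than $[a_1-\delta,\infty)$. Otherwise, let $\chi_\tau=1$. On $I$, we have $\bar p>-\sigma+2\gamma$. By Lemma~\ref{lem:switch}, $\chi$ is almost surely nonincreasing there, and so is $\theta=\E a_\chi$. A jump of $\chi$ requires action at least $D(a_0+\delta,a_1-\delta)$ during the preceding time $L\eps$. Thus, by \eqref{eq:small}, the probability of a jump in $I$ tends to zero. Also, $\varphi<\bar p-2\gamma<\sigma$ on $I$ for small $\eps$. Therefore, $\hat\theta-\theta$ is nondecreasing on $I$.

\emph{Step 3: an equation for $y$.} The path is bounded, and it is at distance at least $\delta$ from the well $a_{1-\chi}$. By Assumption~\ref{hyp:wells},
\[
X=a_\chi+\frac{W'(X)}{k_\chi}+\varrho,\qquad|\varrho|+|X-a_\chi|^2\le C_\delta W(X).
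\]
Take expectations, and use \eqref{eq:EL} and $\E[1/k_\chi]=K(\theta)$. Subtracting the definition of $\hat\theta$, we obtain
\begin{equation}\label{eq:y}
K(\theta)\dot y=\frac{\hat\theta-\theta}\eps+f,\qquad
f=\big(K(z)-K(\theta)\big)\dot\varphi-\frac{\E\varrho}\eps-\E\Big[\frac{\dot p-\dot{\bar p}}{k_\chi}\Big].
\end{equation}
We claim that $\int_{s'}^\tau f\to0$ uniformly for $\tau\in I$. By \eqref{eq:small},
\[
\int_I\big(|z-\theta|^2+\E|\varrho|\big)\le C_\delta\int_I\E W(X)=o(\eps).
\]
Together with condition ii and the Cauchy--Schwarz inequality, this shows that the first two terms of $f$ tend to zero in $L^1(I)$. For the third term, we integrate along each path. Since $\chi$ jumps at most once and $|p-\bar p|\le C$, the integral is bounded in absolute value by
\[
C\,\E|p_{s'}-\bar p(s')|+C\,\E|p_\tau-\bar p(\tau)|+C\,\mathbb P(\chi\text{ jumps in }I)=o(1).
\]
This proves the claim.

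\emph{Step 4: a maximum principle.} The function $1/K(\theta)$ is bounded and monotone on $I$. Integrating by parts, we find that $F(\tau)=\int_{s'}^\tau f/K(\theta)$ also tends to zero uniformly. By \eqref{eq:y}, the derivative of $y-F$ has the sign of the nondecreasing function $\hat\theta-\theta$. Thus, $y-F$ attains its maximum over $[s',t']$ at an endpoint. It follows that $\sup_Iy\le2\gamma+o(1)$, a contradiction.

The lower bound for $y$ follows by exchanging upward and downward crossings.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
We check the conditions of Proposition~\ref{prop:comparison} for $\varphi=\hat\pi$. On an open interval where $\hat\pi<\sigma$, we can add to $\hat\pi$ a small multiple of any test function $\psi\ge0$. Minimality gives $-\int\hat\theta\dot\psi\ge0$, so $\hat\theta$ is nondecreasing there. The other half of condition i is symmetric. Comparison with $0$ in \eqref{eq:obstacle} bounds $\eps\int\dot{\hat\pi}^2$. Comparison with fixed smooth approximations of $-\sigma\sgn Q$ gives $\int_J(\sigma|Q|+\hat\pi Q)\to0$. This integrand is nonnegative, so condition ii holds on any $I_0$. It remains to take $I_0$ large enough.
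\end{proof}

The price can now be described explicitly. Let $\Psi(x)=(3x-x^3)/2$ for $|x|\le1$ and $\Psi(x)=\sgn x$ otherwise.

\begin{corollary}\label{cor:cubic}
Suppose $d=1$ and Assumptions \ref{hyp:ell}--\ref{hyp:wells} hold.
\begin{enumerate}
\item[i.] On any open subinterval of $J$ where $Q$ is almost everywhere positive, or almost everywhere negative, $\pi\to-\sigma\sgn Q$ in $L^\infty_{\rm loc}$.
\item[ii.] Let $Q$ be differentiable at $t_1\in J$, with $Q(t_1)=0$ and $\dot Q(t_1)\ne0$. Then, in $L^\infty$ on a fixed neighborhood of $t_1$,
\[
\pi(t)=-\sigma\sgn(\dot Q(t_1))\,\Psi\Big(\frac{t-t_1}{\tau_\eps}\Big)+o(1),\qquad
\tau_\eps=\Big(\frac{3\sigma K(z(t_1))\,\eps}{|\dot Q(t_1)|}\Big)^{1/3}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For i, apply Proposition~\ref{prop:comparison} to the constant $\varphi=-\sigma\sgn Q$.

For ii, suppose that $\dot Q(t_1)=-\kappa<0$; the other case is symmetric. On a small interval $I_0=[s_0,t_0]$ around $t_1$, the stock increases strictly up to $t_1$ and then decreases strictly. Choose $\hat z<z(t_1)$ so that
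\[
\varphi(t)=-\sigma+\int_{s_0}^t\frac{(z-\hat z)_+}{\eps K(z)}\,d\tau
\]
equals $\sigma$ at $t_0$. Write $\hat z=z(t_1)-\kappa\tau_\eps^2\lambda/2$. Since $z(t)=z(t_1)-(\kappa/2+o(1))(t-t_1)^2$ as $t\to t_1$, the normalization reads $2\sigma\lambda^{3/2}(1+o(1))=2\sigma$. Thus, $\lambda\to1$, and
\[
\varphi(t_1+\tau_\eps x)=-\sigma+\frac{3\sigma}2\int_{-\infty}^x(1-x'^2)_+\,dx'+o(1)=\sigma\Psi(x)+o(1)
\]
uniformly. Here, $\hat\theta=\min\{z,\hat z\}$, so condition i of Proposition~\ref{prop:comparison} holds. Condition ii holds because $\eps\int\dot\varphi^2=O(\eps/\tau_\eps)$ and $\varphi=-\sigma\sgn Q$ outside an interval of length $O(\tau_\eps)$.
\end{proof}

\section{Expansion on the whole horizon}\label{sec:global}

Next, we let the stock enter and leave coexistence intervals, and we identify the constants. We work under the following assumption.

\begin{hyp}\label{hyp:global}
We have $d=1$, $\ell(v)=|v|^r/r$, and $\bar u=0$. The potential is $C^3$, $V''>0$ on $\{V=V^{**}\}$, and $\{V^{**}<V\}$ is a finite union of open intervals with disjoint closures. The supply belongs to $C^1([0,T])$ and has finitely many zeros. If $z(t)$ is an endpoint of one of these intervals, then $t<T$ and $Q(t)\ne0$.
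\end{hyp}

We call the times in the last sentence \emph{crossing times}. There are finitely many of them. The closure of each interval is a coexistence simplex. Outside these closures, $W(\cdot\,;y)$ vanishes only at $y$. Thus, every point is simple. Let $\sigma(y)$ be the constant $\sigma$ of the open interval that contains $y$, and let $\sigma(y)=0$ if there is none.

\begin{theorem}\label{thm:global}
Suppose Assumptions \ref{hyp:ell}--\ref{hyp:data} and \ref{hyp:global} hold. With the convention $\sgn Q(T+)=0$, define
\[
\pi_0(t)=\sum_{s\in(t,T]}\sigma(z(s))\big[\sgn Q(s+)-\sgn Q(s-)\big],
\]
where $\sgn Q(s\pm)$ are the one-sided limits of $\sgn Q$. Then $(\varpi-\varpi_0)/\eps\to\pi_0$ in $L^1$ on every compact subset of $(0,T)$ that contains no crossing time.
\end{theorem}

\begin{proof}
In this proof, we take $b_\eps=0$ in \eqref{eq:pi}. The crossing times divide $(0,T)$ into coexistence windows and \emph{single-phase} intervals, on which $\mu(z)=\delta_z$.

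\emph{Step 1: the limit of the action.} Fix $s\in(0,T)$ that is not a crossing time. Starting shortly before $s$, concatenate a bridge, the relays for $z$ on the windows, and the path $z$ on the single-phase intervals, up to time $T$. The path $z$ has action $o(1)$ on those intervals, since $W_t(z(t))=0$. As in Proposition~\ref{prop:action}, we use \eqref{eq:exchange} first at a time with a bounded $q$-th moment and then at a quiet time. We obtain
\[
\limsup\E A(X;s,T)\le\int_s^T\sigma(z)|Q|\,dt.
\]
By Proposition~\ref{prop:action}, the interiors of the windows already account for this amount. Hence, on $[s,T]$, the sum of the measures $\eps^{-1}\E\ell(\eps\dot X)\,dt$ and $\eps^{-1}\E W_t(X_t)\,dt$ converges weakly to $\sigma(z)|Q|\,dt$.

Let $\nu_1$ and $\nu_2$ be limits of these two measures along a subsequence. Inside a window, slowing a path down by a factor $\lambda>0$ multiplies the two parts of its action by $\lambda^{1-r}$ and $\lambda$. The result still dominates the distance $D$ between its endpoints. Lemma~\ref{lem:lower}, Proposition~\ref{prop:action}, and a refinement of partitions give
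\[
\lambda^{1-r}\nu_1(I)+\lambda\nu_2(I)\ge\int_I\sigma(z)|Q|\,dt=\nu_1(I)+\nu_2(I)
\]
for compact intervals $I$ in a window. Differentiating at $\lambda=1$, we find $(r-1)\nu_1=\nu_2$ on the windows. Both measures vanish elsewhere. Consequently,
\begin{equation}\label{eq:equipartition}
\frac1\eps\int_0^Tg\,\E\big[(r-1)\ell(\eps\dot X)-W_t(X_t)\big]dt\to0\qquad\text{for all }g\in C_c(0,T).
\end{equation}

\emph{Step 2: between crossing times.} Let $I\subset(0,T]$ be a compact interval on which $z$ avoids the closed coexistence intervals. For $t\in I$ and all $x$, we have $|W_t'(x)-V''(z)(x-z)|\le CW_t(x)$. Since $\E X=z$, equation \eqref{eq:EL} and Step~1 give
\[
\int_I|\dot{\bar p}|\,dt\le\frac C\eps\int_I\E W_t(X_t)\,dt\to0,\qquad
\int_I|\pi-\bar p|\,dt\le\int_I\E|\ell'(\eps\dot X)|\,dt\to0.
\]
Combine this with Theorem~\ref{thm:spread}. On the $j$-th interval of the partition, there are constants $b_\eps^j$ such that $\pi-\pi_0-b_\eps^j\to0$ in $L^1_{\rm loc}$. On the last interval, we can take $b_\eps^j=0$. For a window, this is the last claim of Theorem~\ref{thm:spread}. For a single-phase interval, it follows from the transversality condition $p_T=0$.

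\emph{Step 3: across a crossing time.} Let $g\in C_c^1(0,T)$. The expected cost of the reparametrized paths $t\mapsto X_{t+hg(t)}$ is minimal at $h=0$. Their mean velocity is $Q(t+hg)(1+h\dot g)$. Changing variables in $\cC^0$ and differentiating at $h=0$, we get
\[
\int_0^T\dot g\,\E\big[(r-1)\ell(\eps\dot X)-V(X)\big]dt+\int_0^T\varpi\,\frac d{dt}(Qg)\,dt=0.
\]
Now, $\E V(X_t)=\E W_t(X_t)+V^{**}(z(t))$, and $\int\dot g\,V^{**}(z)=\int\varpi_0\frac d{dt}(Qg)$. Thus, \eqref{eq:equipartition} implies
\[
\int_0^T\pi\,\frac d{dt}(Qg)\,dt\to0.
\]
Near the crossing time between intervals $j$ and $j+1$, the supply does not vanish and $\pi_0$ is constant. Take $g=\psi/Q$, where $\psi$ is a cutoff with small support that equals one near that time. We obtain $b_\eps^j-b_\eps^{j+1}\to0$. By backward induction, all the constants tend to zero.
\end{proof}

\section{Random supply}\label{sec:random}

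In this section, we show that the spread does not rely on perfect foresight. Let $Q$ be a bounded, progressively measurable process on a space $(\Omega,\mathcal F_T,(\mathcal F_t),\mathbb P)$ that satisfies the usual conditions.

A \emph{population} is a probability kernel from $\Omega$ to $C([0,T];\R^d)$, with initial law $\bar m$ and $\E\int|\dot X|^r<\infty$, such that the law of the path up to time $t$ is $\mathcal F_t$-measurable for each $t$. It represents a mixed, nonanticipative strategy. Here, $\E$ averages over both $\Omega$ and the paths, and $m_t$ is the conditional law of $X_t$. An equilibrium consists of a progressively measurable price $\varpi\in L^{r'}(\Omega\times(0,T))$ and a population with conditional mean $z$ that minimizes $\E\cC$ among all populations.

\begin{theorem}\label{thm:random}
Suppose Assumptions \ref{hyp:ell}--\ref{hyp:data} hold with $q=r$, $\bar u=0$, and $Q$ as above. Suppose that $z$ almost surely stays in a fixed compact subset of the interior of a coexistence simplex $\Delta$. Then equilibria exist. For any family of them, $\pi=(\varpi-\varpi_0)/\eps$ satisfies
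\[
\E\int_s^T\dist\big(\pi,-\partial N(Q)\big)\,dt\to0\qquad\text{for every }s\in(0,T).
\]
\end{theorem}

\begin{proof}
Define $\mathcal E$ as in Lemma~\ref{lem:exist}, now on progressively measurable supplies in $L^r(\Omega\times(0,T))$. It is convex and, since $q=r$, bounded on bounded sets. So it has a progressively measurable subgradient $-\varpi\in L^{r'}$ at $Q$. A sequence of kernels whose averaged laws are tight has a subsequence that converges as Young measures \cite{CRV}. The initial law and the conditional mean pass to this limit. So does nonanticipativity, which says that $\E[GF]=\E[\E[G|\mathcal F_t]F]$ for bounded random variables $G$ on $\Omega$ and bounded continuous functions $F$ of the path up to time $t$. Hence, $\mathcal E(Q)$ is attained, and an equilibrium exists. Comparison with a translation again gives $\E\int|X|^q\le C$ for every equilibrium.

Here, $\varpi_0$ is deterministic. Up to a function of the starting point, $\cC/\eps$ equals $A+\int\pi\cdot\dot\xi$. Let $v$ be progressively measurable, supported in $[s,T]$, and bounded by $\gamma$. We fix $\gamma>0$ so small that $\zeta=z+\int_0^\cdot v$ stays in $\Delta$.

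Given a deterministic time $t_0\le s$, we build a nonanticipative competitor $Y$ with conditional mean $\zeta$. Take $\eta$, $L\ge1$, and $g_{ij}$ as in Lemma~\ref{lem:relay}, and let $t_k=t_0+kL\eps$. Until $t_0$, the competitor follows $X$. In the first block, it moves to the wells in time $\eps$, along a measurably chosen optimal coupling \cite[Corollary 5.22]{Vi} of $m_{t_0}$ and $\mu(z(t_0))$, and then rests. In $[t_{k+1},t_{k+2}]\cap[0,T]$, it carries out the transport from $\mu(\zeta(t_k))$ to $\mu(\zeta(t_{k+1}))$. Finally, we add the shift $\beta$ that restores the conditional mean. This shift is adapted, vanishes at $t_0$, and satisfies $|\beta|+\eps|\dot\beta|\le C_\eta\eps$. By \eqref{eq:segment}, Lemma~\ref{lem:simple}, and the estimates in the proof of Lemma~\ref{lem:relay},
\[
\E A(Y;t_0,T)\le\E\int_{t_0}^TN(Q+v)\,dt+C\eta+C_\eta\E W(X_{t_0})+o(1),
\]
uniformly in $v$ and $t_0$. The optimality of $X$ gives
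\begin{equation}\label{eq:random}
\E A(X;t_0,T)\le\E A(Y;t_0,T)+\E\int_s^T\pi\cdot v\,dt.
\end{equation}

First, take $v=0$ and $t_0<s/2$ with $\E W(X_{t_0})\le C$. Then $\E A(X;s/2,T)\le C$, so deterministic quiet times exist as before. Apply Lemmas~\ref{lem:simple} and~\ref{lem:lower} to the conditional laws at these times, take expectations, and refine partitions. We get $\liminf\E A(X;s,T)\ge\E\int_s^TN(Q)$.

Next, use \eqref{eq:random} with a quiet time $t_0\in[s-\sqrt\eps,s]$. Choose $v$ on $[s,T]$ as a measurable maximizer in
\[
G=\max_{|v|\le\gamma}\big\{N(Q)-N(Q+v)-\pi\cdot v\big\}\ge0.
\]
We obtain $\E\int_s^TG\to0$. As a function of $\pi$, the quantity $G$ is continuous, is at least $\gamma(|\pi|-C)$, and vanishes exactly on $-\partial N(Q)$. Thus, the distance in the statement tends to zero in measure. It is at most $C+G/\gamma$, so it tends to zero in $L^1$.
\end{proof}

\section{A numerical consequence}\label{sec:numerical}

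Finally, we return to the scheme of \cite{AG}, with $d=1$, grid $x_i=i\rho$, time step $h$, and deterministic supply values $Q_k$ with $|Q_k|\le\|Q\|_\infty$. With $\mathcal I$ denoting linear interpolation, its value function solves
\[
u_{i,k}=\min_\alpha\big\{\mathcal I[u_{k+1}](x_i+h\alpha)+h\big(\ell(\eps\alpha)+V(x_i)+\varpi_k\alpha\big)\big\}.
\]
The mass at $x_i$ uses a possibly random minimizer $\alpha$. It is then split, with the interpolation weights, between the nodes adjacent to $x_i+h\alpha$. The discrete price makes the mean control equal to $Q_k$. Thus, a discrete solution describes an optimally controlled Markov chain that clears the market.

\begin{proposition}
Let $V\ge0$ vanish exactly at two grid points $a_0<a_1$, and let $\bar u=0$. Suppose that the discrete initial law is supported in a fixed compact set, and that the discrete stock stays in $[a_0+\gamma,a_1-\gamma]$ for a fixed $\gamma>0$. Then every discrete price satisfies
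\[
h\sum_k|\varpi_k|\le Ch\,\ell(C\eps/h),
\]
with $C$ independent of $\rho$, $h$, and $\eps$.
\end{proposition}

\begin{proof}
Set $Q_k'=Q_k-(\gamma/T)\sgn\varpi_k$. The corresponding stock $z_k'$ stays in $[a_0,a_1]$. Consider the following policy. In the first step, the agents jump to the wells with law $\mu(z_1')$. In each later step $k$, a fraction $h|Q_k'|/(a_1-a_0)$ of them jumps from one well to the other, in the direction of $Q'_k$. The mean control is $Q_k'$. Apart from payments at the price, this policy costs at most $h\E V(X_0)+Ch\ell(C\eps/h)$, while the equilibrium costs at least $h\E V(X_0)$. Optimality gives $h\sum_k\varpi_k(Q_k-Q_k')\le Ch\ell(C\eps/h)$, which is the claim.
\end{proof}

If $h/\eps\to\infty$, this bound is $o(\eps)$ because $\ell'(0)=0$. In contrast, when the continuous stock also stays in $(a_0,a_1)$, Theorem~\ref{thm:spread} gives
\[
\liminf\,\eps^{-1}\|\varpi\|_{L^1(0,T)}\ge\sigma\,\big|\{t:Q(t)\ne0\}\big|.
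\]
In this regime, the scheme therefore loses the entire spread, however fine the space grid is. Under the hypotheses of Theorem~\ref{thm:uniform}, the obstacle problem \eqref{eq:obstacle} recovers the price up to $o(\eps)$ and involves no space variable.

\end{document}
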